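# Pan-Private Release of Sparse Streams: A Grover-Type Speedup in the Walsh Basis and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A pan-private mechanism reads a stream once and stays private even if an intruder inspects its memory at one moment. Li, Zhang, Winslett and Yang used compressive sensing to release, pan-privately, a length-$n$ stream with a sparse representation. Their $\ell_2$ error is $\mathrm{polylog}(n)/\epsilon$. We study how far the error at the end of the stream can be reduced, under pure pan-privacy with loss $\epsilon$ per unit of $\ell_1$ distance. On integer streams this is the usual definition.

For streams with a constant number of nonzero Walsh coefficients, the optimal error is $\tilde\Theta(n^{-1/6}/\epsilon)$. No noisy linear sketch attains this rate. Our mechanism imitates Grover search classically, by letting the data rotate the noise in its memory. We also show that the gain is incompatible with the $\ell_2/\ell_2$ guarantee of sparse recovery. In the Walsh and cosine bases, for every sparsity $S\le n/100$, that guarantee forces additive error $\tilde\Omega(\sqrt S/\epsilon)$. Perturbing each entry separately matches this bound up to logarithmic factors.

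## 1 Introduction

> *If you want to keep a secret you must also hide it from yourself.*
>
> George Orwell, *Nineteen Eighty-Four*

Network traces, search logs and health reports arrive over time, and the server that collects them may be breached before anything is published. Differential privacy [2] protects the published results. *Pan-privacy* [3] also protects the server's memory.

Li, Zhang, Winslett and Yang [1] studied the release of an entire database $D\in\mathbb R^n$ that is sparse in a known orthonormal basis. Their compressive mechanism adds noise to a few random projections and then decodes. For constant sparsity they give error $O(\log n/\epsilon)$. Their pan-private version, CMCO, has error about $\log^{1.5}n/\epsilon$. They conjecture a lower bound of $\Omega(\log n/\epsilon)$ and ask for the true lower bound on sparse databases.

Consider a basis with entries of size $O(1/\sqrt n)$, such as the Walsh basis or the cosine basis used in their experiments. If the server may store raw data, standard private selection already gives error $\tilde O(n^{-1/2}/\epsilon)$ for constant sparsity. A pan-private server cannot use this method, because it must summarize the stream before it knows which coefficients matter. This leaves a gap of about $\sqrt n$ between CMCO and the lower bound inherited from ordinary differential privacy.

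This paper closes the gap, up to logarithmic factors, in two settings. Error is measured at the end of the stream, and privacy loss is proportional to $\ell_1$ distance (Definition 1).

- **Exactly sparse Walsh streams.** For constant sparsity, the optimal error is $\tilde\Theta(n^{-1/6}/\epsilon)$. The upper bound comes from a nonlinear method that we call the *echo mechanism*. The lower bound allows unlimited memory and time, and also holds in the cosine basis.
- **Approximately sparse Walsh or cosine streams.** Suppose the error must be at most a constant times the distance to the nearest $S$-sparse stream, plus an additive term. For $S\le n/100$, the optimal additive term is $\tilde\Theta(\sqrt S/\epsilon)$. For these mechanisms, the bound conjectured in [1] is correct up to logarithmic factors.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 defines the problem. Section 5 presents the echo mechanism, and Section 6 presents the lower bounds. Section 7 lists open questions. The proofs are in the appendix.

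## 2 Related Work

### 2.1 Pan-Privacy

Pan-privacy was introduced in [3]. We use its technique of perturbing a counter both when it is created and when it is released. The algorithms of Mir et al. [4], like CMCO, are built on noisy sketches. Amin, Joseph and Mao [5] showed that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. They also found an exponent $2/3$ for uniformity testing against one intrusion, with an algorithm that coarsens a noisy histogram.

The closest lower bounds are those of Cheu and Ullman [6] for parity learning, selection and sparse mean estimation. A similar approach is applied to sparse linear models in [7]. In those problems the records are random and each whole record is private. In ours, the position of every entry is public and fixed. Their hybrid argument adds up the effects of single records, which here gives no more than group privacy. The best earlier bound we know for our problem is the packing bound [8], of order $\log n/(\epsilon\sqrt n)$ for constant sparsity.

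### 2.2 Quantum Search

Our results are classical, but several ideas come from physics and quantum computing. Grover search [12] has a classical analogue in coupled oscillators [13]. Allen et al. [14] showed that a quantum computer can detect an oscillating field of unknown frequency and strength about $\tau^{-2/3}$ in time $\tau$, and that this is optimal. We share their exponent and their use of a stretch of the signal as one oracle call. Undoing a rotation during the second half of a block is the idea of the spin echo [15].

Our lower bounds track a progress measure against a reference run, as in [16]. The observation that random faults destroy Grover's speedup is due to Regev and Schiff [17]. What we add is a way to obtain the speedup under pure pan-privacy, and a progress measure that works for arbitrary Markov kernels.

## 3 Preliminaries

### 3.1 Notation

The length $n\ge4$ is a power of two, and times are $0,\dots,n-1$. We identify integers with bit vectors, least significant bit first. We write $j|_\ell$ for the first $\ell$ bits of $j$, and $e_\ell$ for the $\ell$-th unit vector. The symbols $c$ and $C$ denote positive absolute constants, and $\log$ has base two. Tildes hide powers of $\log n$. As in [1], *with high probability* stands for probability at least $0.99$. Total variation distance is written $\mathrm{TV}$.

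### 3.2 Sparse Representation

Write $D=\Psi x$ for an orthonormal basis $\Psi=[\psi_0,\dots,\psi_{n-1}]$. The stream $D$ is *$S$-sparse* if $x$ has at most $S$ nonzero entries. The vector $x_S$ keeps the $S$ entries of $x$ with the largest magnitudes. We use two bases.

- The *Walsh basis* has $\psi_j=\chi_j/\sqrt n$, where $\chi_j(t)=(-1)^{j\cdot t}$.
- The *cosine basis* has $\psi_j[t]$ proportional to $\cos(\pi j(2t+1)/(2n))$.

### 3.3 Pan-Privacy

A streaming mechanism has states $M_0,\dots,M_n$. On reading $D[t]=a$, it draws $M_{t+1}$ from a Markov kernel $P_t^a(M_t,\cdot)$, and it may publish outputs. The state includes all outputs published so far.

**Definition 1.** A mechanism is *$\epsilon$-pan-private* if, for all streams $D,D'$, all times $t$ and all events $\mathcal E$,
$$\Pr_D[(M_t,\text{all outputs})\in\mathcal E]\le e^{\epsilon\|D-D'\|_1}\Pr_{D'}[(M_t,\text{all outputs})\in\mathcal E].\tag{1}$$

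This is the metric form [11] of pan-privacy against one intrusion. It implies the condition of [1], which asks for a factor $e^\epsilon$ whenever $\|D-D'\|_1\le1$. On integer streams, the metric and unit-distance forms are equivalent by group privacy. Section 6.3 says what our lower bounds give under the unit-distance form.

## 4 Problem Definition

The task is to answer the identity query of [1]: after the last entry, the mechanism publishes an estimate $D^*$ of $D$. Privacy is required on all streams. Our lower bounds apply to continual release as well, since it includes this last step. Our upper bound concerns the last step only.

**Definition 2.** A mechanism has *error $\Delta$ on $S$-sparse streams* if $\|D-D^*\|_2\le\Delta$ with high probability for every $S$-sparse $D$. For $C_0\ge1$, it is *$C_0$-stable with error $\Delta$* if for every $D=\Psi x$, with high probability,
$$\|D-D^*\|_2\le C_0\|x-x_S\|_2+\Delta.$$

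Two standard mechanisms are stable in both bases. The first adds Laplace noise to each entry on arrival and keeps the $S$ largest coefficients. It is pan-private. The second stores $D$, privately selects $S$ large coefficients as in [9], and perturbs them. It is not pan-private. Table 1 compares them with our results.

**Table 1.** Error times $\epsilon$, for constant $S$ and $C_0$, in the Walsh basis.

| Mechanism or bound | Error times $\epsilon$ |
|---|---|
| CMCO [1] | about $\log^{1.5}n$ |
| Entrywise Laplace noise, then thresholding | $O(\sqrt{\log n})$ |
| Every stable pan-private mechanism (Theorem 3) | $\Omega(1/\log n)$ |
| Echo mechanism, exactly sparse streams (Theorem 1) | $O(n^{-1/6}\log^3n)$ |
| Every pan-private mechanism (Theorem 2) | $\Omega(n^{-1/6}/\log^{2/3}n)$ |
| Private selection with stored raw data | $O(n^{-1/2}\log n)$ |

**Example 1.** The stream is an unknown Hadamard codeword $\chi_j$, and each bit is private. How small can $\epsilon$ be if we must recover $j$? A server that stores the bits can take $\epsilon=O(\log n/n)$. Randomized response works with $\epsilon=O(\sqrt{\log n/n})$. Corollary 1 gives the answer under pan-privacy.

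## 5 Echo Mechanism

### 5.1 Mechanism Design

The main component is a detector that finds the first $\ell$ bits of a frequency present in a bounded stream $y$. It divides time into $B$ blocks of length $L=2^\ell$. For each $k\in\{0,1\}^\ell$ it keeps one complex register, initially filled with Gaussian noise.

In the first half of a block, the data rotate register $k$ by an angle proportional to the correlation of $y$ with $\chi_k$. In the second half they rotate it in the opposite direction. The register receives a small shift $\eta$ in the middle of the block and the opposite shift at the end.

If frequency $k$ is absent, the shifts cancel. If it is present and the two angles agree, the rotations cancel, but the shifts leave a remainder of order $\eta$. This remainder has the same sign in every block. With $\eta\approx1/\sqrt L$, it exceeds the noise after about $\sqrt L$ blocks, or $L^{3/2}$ steps.

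Meanwhile, one entry turns the registers by an angle of only $1/L$. The noise is rotation invariant, and the mean of the state has norm about $1$. So the privacy loss should be about $1/L$. Gaussian noise alone does not give pure privacy, however. We therefore also erase imaginary parts, discard atypical states, and occasionally restart.

Let $\gamma$ be the distribution on $\mathbb C^L$ with independent standard normal real and imaginary parts. Let $H=L^{-1/2}(\chi_k(t))_{k,t<L}$. Given $\Gamma\ge\ln n$, put
$$\eta=\frac{\Gamma}{\sqrt L},\qquad \delta=n^{-3},\qquad N(z)=\max(\|z\|_\infty,\|Hz\|_\infty),\qquad V(z)=e^{N(z)-22\Gamma}.$$
To *check* the state $z$ means to replace it by a symbol $\bot$ with probability $1-e^{-V(z)}$. Only a restart changes the state $\bot$.

**Algorithm 1 (Detector).**

*Parameters:* $L=2^\ell\ge2$; $B\le\sqrt L$ with $BL\le n$; $\Gamma\ge\ln n$; a set of candidates $\mathcal C\subseteq\{0,1\}^\ell$.

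*Input:* $y_0,\dots,y_{BL-1}\in[-1,1]$.

Draw $z\sim\gamma$. At each time $t$:

1. With probability $\delta$, restart: replace the state by a fresh sample from $\gamma$.
2. Set $z_k\leftarrow\exp(\pm\mathrm i\,y_t\chi_k(t)/L)\,z_k$ for all $k$, with sign $+$ in the first half of a block and $-$ in the second. Check.
3. If $t$ ends the first half of a block, set $z\leftarrow z+\eta\mathbf 1$. If $t$ ends a block, set $z\leftarrow\operatorname{Re}z-\eta\mathbf 1+\mathrm ig$ for a fresh standard Gaussian $g\in\mathbb R^L$. In every case, check again.

*Output:* an element of $\mathcal O=\mathcal C\cup\{\mathsf{none}\}$. If the state is $\bot$, and otherwise with probability $\delta$, the output is uniform. In the remaining case, use the exponential mechanism [10] with weight $e^{-\operatorname{Re}z_k}$ for $k\in\mathcal C$ and weight $n^4$ for $\mathsf{none}$.

The full mechanism splits the stream into $W$ windows of length $m=n/W$, where $W$ is the least power of two with $W\ge4S^2$. Frequencies detected in one window are recorded in all later windows. Let $L_0=2^{\ell_0}$ be the least power of two with $L_0\ge m^{2/3}$. For a small constant $c_1$ and a large constant $C_1$, put
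$$\kappa=c_116^{-S},\qquad \zeta=\kappa2^{-S-1},\qquad \Gamma=\frac{84\cdot2^{3(S+2)/2}\ln n}{\zeta^2},\qquad \alpha=\frac{C_1(S+1)\Gamma^3}{\epsilon L_0}.$$

We assume $n\ge2^{C_2S}$ for a large constant $C_2$, so that all blocks below fit in a window. For smaller $n$, the mechanism just adds Laplace noise to each entry, which meets the bound of Theorem 1.

**Algorithm 2 (Echo Mechanism).**

Draw and publish uniform $\omega\in[0,1/\alpha]$ and $\phi\in[0,2\pi)$. Let $K$ be the zero subspace of $\{0,1\}^{\ell_0}$. In each window:

1. For each $\ell=\ell_0+1,\dots,\ell_0+S+1$, run an independent detector on $y_t=\cos(\omega D[t]+\phi)$. It has $L=2^\ell$, $B=m/L$ and $\mathcal C=\{k:k|_{\ell_0}\notin K\}$.
2. At the same time, for each block of length $L_0$ and each $k\in K$, keep a counter for $\sum_tD[t]\chi_k(t)$ over that block. Add independent Laplace noise of scale $2^{S+1}/\epsilon$ when the counter is created and when its value $b_k$ is published. On that block, put $\tilde D=L_0^{-1}\sum_{k\in K}b_k\chi_k$.
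3. At the end of the window, publish the detectors' outputs and erase all unpublished state. For each output $k\ne\mathsf{none}$, enlarge $K$ by $k|_{\ell_0}$, unless its dimension would exceed $S$. Call the window *quiet* if every output was $\mathsf{none}$.

*Output:* an $S$-sparse stream $D^*$ that minimizes the $\ell_2$ distance to $\tilde D$ on the union of the quiet windows.

### 5.2 Analysis

We begin with the privacy of the detector.

**Lemma 1.** *The detector is $(C\Gamma^3/L)$-pan-private on $[-1,1]^{BL}$.*

**Proof.** See Appendix A. ∎

For a given block, let $\theta_k$ and $\theta'_k$ be the sums of $y_t\chi_k(t)/L$ over its first and second halves. Start from $u=0$ and apply, block by block,
$$u_k\leftarrow\cos(\theta_k-\theta'_k)\,u_k-\eta(1-\cos\theta'_k).\tag{2}$$

**Lemma 2.** *Let $u$ be the final value of (2). With probability $1-O(n^{-2})$, both of the following hold. The detector does not output a candidate with $u_k=0$. If some candidate has $u_k\le-7\ln n$, it does not output $\mathsf{none}$.*

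**Proof.** See Appendix B. ∎

**Lemma 3.** *Let $D$ be $S$-sparse in the Walsh basis. With probability at least $0.995$, all but at most $S$ windows are quiet, and every quiet window has the following property. If $D=\sum_{j<m}a_j\chi_j$ on that window, then $j|_{\ell_0}\in K$ whenever $|a_j|\ge\alpha$.*

**Proof.** See Appendix C. ∎

These lemmas give the upper bound.

**Theorem 1.** *For all $S\ge1$ and $\epsilon>0$, the echo mechanism is $\epsilon$-pan-private on $\mathbb R^n$. On streams that are $S$-sparse in the Walsh basis, with coefficients of any size, its error is at most*
$$\frac{2^{O(S)}\log^3n}{\epsilon\,n^{1/6}}.$$

**Proof.** See Appendix D. ∎

### 5.3 Discussion

For constant $S$, the regime of [1], the mechanism uses polynomially many arithmetic operations. The last step simply tries all supports.

CMCO decodes a linear sketch with additive noise. No choice of matrix, noise or decoder lets that design match Theorem 1.

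**Proposition 1.** *Suppose $D^*$ is computed from $\Phi$ and $\Phi D+Z$, where the random pair $(\Phi,Z)$ does not depend on $D$. Suppose that, for each value of the matrix $\Phi$, the release of $\Phi D+Z$ has privacy loss at most $\epsilon\|D-D'\|_1$. Then in every orthonormal basis the error on $1$-sparse streams is at least $1/(2\epsilon)$.*

**Proof.** See Appendix E. ∎

## 6 Lower Bounds

### 6.1 Hard Streams

Fix an amplitude $A$ with $0<2\epsilon A\le1$, and let $J$ be uniform in $\{0,\dots,n-1\}$. The *signal* $X$ has entries $A\chi_J(t)$ in the Walsh case and $A\cos(\pi J(2t+1)/(2n))$ in the cosine case. The *null stream* $Y$ is independent of $X$. Its entries are independent, and $Y[t]$ has the same distribution as $X[t]$.

For stable mechanisms we add faults at every time scale. Let $d=1+\log n$ and $0<\beta\le1/2$. Mark each dyadic interval, including single points, independently with probability $p=\beta/d$. The *faulty signal* $\tilde X$ equals $Y$ on the union of the marked intervals and $X$ elsewhere. Each entry is replaced with probability at most $\beta$.

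### 6.2 Analysis

The key property of the two bases is that functions of distinct entries are nearly uncorrelated.

**Lemma 4.** *For every set $I$ of times and all $1$-Lipschitz functions $g_t$,*
$$\operatorname{Var}\Big(\sum_{t\in I}g_t(X[t])\Big)\le\Lambda A^2|I|,$$
*where $\Lambda=1$ for the Walsh basis and $\Lambda=C\log n$ for the cosine basis.*

**Proof.** See Appendix F. ∎

The next lemma shows that a pan-private mechanism cannot tell a weak signal from the null stream.

**Lemma 5.** *Fix an $\epsilon$-pan-private mechanism. Let $\nu$ be the law of its final state on input $Y$. Let $\mu_X$ and $\tilde\mu_X$ be the laws on inputs $X$ and $\tilde X$, conditional on $X$. Then*

*(a)* $\ \mathbb E_X\mathrm{TV}(\mu_X,\nu)^2\le18\,d\sqrt\Lambda\;n(\epsilon A)^{3/2}$;

*(b)* $\ \mathbb E_X\mathrm{TV}(\tilde\mu_X,\nu)^2\le108\,d^2\Lambda\;n(\epsilon A)^2/\beta$.

**Proof.** See Appendix G. ∎

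Superposing $S$ signals gives the two lower bounds.

**Theorem 2.** *In the Walsh or cosine basis, with $1\le S\le n/100$, every $\epsilon$-pan-private mechanism with error $\Delta$ on $S$-sparse streams has*
$$\Delta\ge\frac{c\sqrt S}{\epsilon\,n^{1/6}\Lambda^{1/3}\log^{2/3}n}.$$

**Theorem 3.** *In the Walsh or cosine basis, with $1\le S\le n/100$, every $\epsilon$-pan-private mechanism that is $C_0$-stable with error $\Delta$ has*
$$\Delta\ge\frac{c\sqrt S}{C_0\,\epsilon\sqrt\Lambda\,\log n}.$$

**Proof.** See Appendix H for both theorems. ∎

### 6.3 Discussion

In the Walsh case, every stream used in the proofs has integer entries when $A$ is an integer. If the chosen $A$ is at least $1$, rounding it down loses a factor of at most two. So the Walsh bounds also hold under the unit-distance definition of [1] in the following ranges:

- Theorem 2 holds for $\epsilon\le c(n\log n)^{-2/3}$.
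- Theorem 3 holds for $\epsilon\le c/(C_0\sqrt n\log n)$.

In particular, they constrain every guarantee of the form $f(n)/\epsilon$ that holds for all $\epsilon$, which is the form used in [1]. We claim no lower bound under the unit-distance definition for larger $\epsilon$.

For bit streams this distinction does not arise, and we can answer Example 1.

**Corollary 1.** *Consider $\epsilon$-pan-private mechanisms on $\{\pm1\}^n$, where neighboring streams differ in one bit and $n$ is large. Recovering every $j$ from $\chi_j$ with high probability is possible if $\epsilon\ge Cn^{-2/3}\log^3n$, and impossible if $\epsilon\le c(n\log n)^{-2/3}$. Recovering $j$ with high probability from every word within Hamming distance $n/100$ of $\chi_j$ is impossible if $\epsilon\le c/(\sqrt n\log n)$.*

**Proof.** Distinct codewords are at $\ell_2$ distance $\sqrt{2n}$, so Theorem 1 gives the first claim. On the null stream, the output equals $J$ with probability at most $1/n$. The other claims therefore follow from Lemma 5 with $A=1$. In part (b) take $\beta=1/2000$, so that at most $n/100$ entries are replaced with probability at least $0.95$. ∎

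## 7 Concluding Remarks

For exactly sparse Walsh streams of constant sparsity, the final error of CMCO can be improved by a factor of about $n^{1/6}$, and by no more. For stable mechanisms in the Walsh and cosine bases, only logarithmic improvements are possible.

Three questions remain. We do not know whether the factor $2^{O(S)}$ in Theorem 1 is necessary. We have no matching mechanism for exactly sparse cosine streams, because our echo relies on exact cancellation within dyadic blocks. Finally, our lower bounds do not cover $(\epsilon,\delta)$-pan-privacy.

## Appendix A. Proof of Lemma 1

We treat $\mathbb C^L$ as a real space with $\langle u,z\rangle=\operatorname{Re}\sum_k\bar u_kz_k$. Products and functions of vectors are coordinatewise. An *ideal run* starts from $\gamma$ at the beginning of some step and omits all checks and restarts. At every moment, its state is Gaussian with identity covariance.

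**Two bounds on ideal runs.** Let $Q$ be the linear part of the evolution between two moments of an ideal run. Let $u$ be the mean at any moment. We claim that, for every input and every $z$,
$$N(Qz)\le8N(z),\qquad N(Q^{\mathsf T}z)\le8N(z),\qquad|\langle u,z\rangle|\le17\Gamma N(z).\tag{3}$$

Suppose $\|w\|_\infty\le1$ and $\|w-\mathbf 1\|_1\le\sqrt L$. Then $N(wz)\le2N(z)$, because
$$\|H((w-\mathbf 1)z)\|_\infty\le L^{-1/2}\|w-\mathbf 1\|_1\|z\|_\infty\le\|z\|_\infty.$$
Since $H$ is real, we also have $N(\operatorname{Re}z)\le N(z)$.

By Parseval's identity, the vector $\varphi$ of angles accumulated over any part of one block has $\|\varphi\|_2\le1$. So $e^{\mathrm i\varphi}$ is a multiplier of the above kind. A product $w$ of at most $B$ vectors $\cos\varphi$ is also one, since $\|w-\mathbf 1\|_1\le B/2$.

Each of $Q$ and $Q^{\mathsf T}$ has the form $z\mapsto e^{\mathrm i\varphi}z$ or $z\mapsto e^{\mathrm i\varphi'}w\operatorname{Re}(e^{\mathrm i\varphi}z)$. This proves the first two bounds.

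The mean $u$ is the sum of the shifts so far, each transported by the later linear maps. The two shifts of one block combine to $\eta(\cos\theta'-\mathbf 1)$, which has $\ell_1$ norm at most $\eta/2$. Later maps do not increase the modulus of any coordinate. So all paired shifts together contribute at most $(B\eta/2)\|z\|_\infty\le\Gamma N(z)/2$ to $|\langle u,z\rangle|$.

At most two shifts are unpaired. Each contributes
$$|\langle Q\eta\mathbf 1,z\rangle|\le\Gamma\,|(HQ^{\mathsf T}z)_0|\le8\Gamma N(z).$$
This proves (3).

**A scalar estimate.** Let $\lambda=C_3\Gamma^2$ for a large constant $C_3$. Suppose $\mathcal V\ge V(z)$, so that $N(z)\le22\Gamma+\ln\mathcal V$. Put $R=N(z)(17\Gamma+8\mathcal V)$. Then
$$R\le C\Gamma^3\ \text{ if }\mathcal V\le\lambda,\qquad\quad R\,e^{17\Gamma N(z)-\mathcal V}\le e^{-\mathcal V/2}\le\frac\delta{2n}\ \text{ if }\mathcal V>\lambda.\tag{4}$$
The second statement uses $\ln\mathcal V\le\sqrt{\mathcal V}$ and $\ln n\le\Gamma\le\sqrt{\mathcal V/C_3}$.

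It suffices to vary one input $y_t$. A dot denotes the derivative in $y_t$. All functions below are Lipschitz in $y_t$, so bounds that hold almost everywhere can be integrated.

The rotation at time $t$, or its inverse, moves a point with velocity $\dot z_k=\pm\mathrm i\chi_k(t)z_k/L$. Multiplication by $(\chi_k(t))_k$ permutes the coordinates of $Hz$. Hence
$$N(\dot z)=N(z)/L.\tag{5}$$

**Intrusion after $y_t$ is read.** The observed state and the output are a post-processing of the state just after the rotation at time $t$. The probability that this state is $\bot$ does not depend on $y_t$.

Let $h$ be the density, relative to $\gamma$, of the state on $\mathbb C^L$ just before that rotation. The density after it is $h$ composed with the inverse rotation. So it suffices to prove $|\dot h|\le C\Gamma^3h/L$ along a motion satisfying (5).

Condition on the time $s\le t$ of the last restart, counting initialization as a restart. Then $h=\sum_sw_sh_s$, where the weights sum to one, $w_t\ge\delta$, and $h_t=1$. In particular $h\ge\delta$. For $s<t$,
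$$h_s(z)=\mathbb E\big[e^{\langle u,z\rangle-\|u\|_2^2/2-\mathcal V}\,\big|\,z\big].$$
The expectation is over the ideal run started at $s$, conditioned on its present state $z$. The vector $u$ is its present mean, and $\mathcal V$ is the sum of $V$ over the states that would have been checked. The last of these is $z$ itself, so $\mathcal V\ge V(z)$.

The states of the ideal run are jointly Gaussian, each with identity covariance. Each earlier state can therefore be written as $Q^{\mathsf T}z+\xi$, with the vectors $\xi$ jointly independent of $z$. Hold the $\xi$ fixed. By (3) and (5),
$$|\dot{\mathcal V}|\le8\mathcal VN(z)/L,\qquad|\langle u,\dot z\rangle|\le17\Gamma N(z)/L.$$
So the logarithmic derivative of the integrand is at most $R/L$ in absolute value. Splitting the expectation at $\mathcal V=\lambda$ and using (4) gives $|\dot h_s|\le(C\Gamma^3h_s+\delta)/L$. Summing over $s$ and using $h\ge\delta$ finishes this case.

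**Intrusion before $y_t$ is read.** Condition on the run up to the rotation at time $t$, and on all later restart decisions and Gaussian samples. None of these depends on $y_t$. If the state is $\bot$, or if a later restart occurs, the law of the output does not depend on $y_t$ either.

Otherwise, let $z$ be the state just after the rotation. Let $\mathcal V\ge V(z)$ be the sum of $V$ over all remaining checks along the surviving trajectory. An output $o$ has probability
$$P=e^{-\mathcal V}\pi_o+(1-e^{-\mathcal V})/|\mathcal O|,$$
where $\pi_o\ge\delta/|\mathcal O|$ is its probability given survival. Thus $P\ge\delta/(2n)$.

By (3) and (5), the velocity of every later state has $N$-norm at most $8N(z)/L$. Hence $|\dot{\mathcal V}|\le8\mathcal VN(z)/L$ and $|\dot\pi_o|\le16\pi_oN(z)/L$. Using $\mathcal Ve^{-\mathcal V}\le1-e^{-\mathcal V}$, we obtain
$$|\dot P|\le\frac RL\min(P,\,e^{-\mathcal V}).$$
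In both cases of (4), this gives $|\dot P|\le C\Gamma^3P/L$. Averaging over the conditioning completes the proof. ∎

## Appendix B. Proof of Lemma 2

Consider the ideal run started at time $0$. Its mean is real at the end of each block. One block maps $u$ to $\operatorname{Re}\big(e^{-\mathrm i\theta'}(e^{\mathrm i\theta}u+\eta\mathbf 1)\big)-\eta\mathbf 1$, which is (2).

At any moment, (3) and $N(u)\le\|u\|_2$ give $N(u)\le17\Gamma$. For $g\sim\gamma$, the quantity $N(g)$ is the largest modulus of $2L$ standard complex Gaussians, so $\mathbb Ee^{N(g)}=O(L)$. Thus $\mathbb EV(z)=O(Le^{-5\Gamma})=O(n^{-4})$ at each of at most $2n$ checks.

A restart or the final uniform choice occurs with probability at most $(n+1)\delta$. So, except with probability $O(n^{-2})$, the detector applies the exponential mechanism to the final state of the ideal run.

In that experiment, candidates with $u_k=0$ are chosen with total probability at most $Le^{1/2}/n^4$. If a candidate has $u_k\le-7\ln n$, then $\mathsf{none}$ is chosen with probability at most $n^4\,\mathbb Ee^{\operatorname{Re}z_k}\le e^{1/2}n^{-3}$. ∎

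## Appendix C. Proof of Lemma 3

**The cosine separates values.** The stream $D$ takes at most $2^S$ values. For two values with $|s-s'|\ge2\alpha$,
$$|\cos(\omega s+\phi)-\cos(\omega s'+\phi)|=2\Big|\sin\frac{\omega(s-s')}2\Big|\,\Big|\sin\Big(\frac{\omega(s+s')}2+\phi\Big)\Big|.$$
The first argument is uniform on an interval of length at least $1$, and the second is uniform modulo $2\pi$. Each sine has modulus below $\sqrt\kappa$ with probability $O(\sqrt\kappa)$.

There are at most $4^S$ pairs. For small $c_1$, with probability at least $1-1/400$, every such pair has images at least $\kappa$ apart. The conclusion of Lemma 2 also holds for all $(S+1)W$ detectors with probability at least $1-1/400$. Assume both events.

**At most $S$ windows are not quiet.** Let $U$ be the span of the first $\log m$ bits of the frequencies of $D$, and put $U_\ell=\{j|_\ell:j\in U\}$. Then $\dim U\le S$. On each window, $y$ is a function of the characters in $U$, so
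$$y=\sum_{j\in U}\hat y(j)\chi_j.$$
On an aligned interval of length $2^\ell$, its frequencies lie in $U_\ell$.

Every half block of a detector is a union of aligned intervals of length $L_0$. If $k|_{\ell_0}\notin U_{\ell_0}$, then $\theta_k=\theta'_k=0$ in every block, so $u_k=0$ and $k$ is never output. Hence $K\subseteq U_{\ell_0}$ throughout. Each window that is not quiet increases $\dim K$, so there are at most $S$ of them.

**One detector has an exact echo.** We have $e_\ell\in U_\ell$ exactly when $\dim U_\ell>\dim U_{\ell-1}$, which happens for at most $S$ values of $\ell$. Fix one of our $S+1$ levels with $e_\ell\notin U_\ell$.

Let $j\in U$ and $k=j|_\ell$. In each block, $\theta_k-\theta'_k$ is the mean of $y\chi_{k\oplus e_\ell}$. This is zero, because $k\oplus e_\ell\notin U_\ell$. Therefore $2\theta'_k$ is the block mean of $y\chi_k$.

The coefficient $\hat y(j)$ is a signed average of these block means, so the average of $(2\theta'_k)^2$ over blocks is at least $\hat y(j)^2$. Now use (2), the inequality $1-\cos\theta\ge\theta^2/3$ for $|\theta|\le1/2$, and $B/\sqrt L\ge2^{-3(S+2)/2}$. They give
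$$u_k\le-\eta B\,\hat y(j)^2/12\le-7\ln n\qquad\text{whenever }|\hat y(j)|\ge\zeta.\tag{6}$$

**Quiet windows miss no large coefficient.** Suppose that in some window $|a_j|\ge\alpha$ and $j|_{\ell_0}\notin K$. Choose $r$, supported on the first $\ell_0$ bits, that is orthogonal to $K$ and has $r\cdot j=1$.

The coefficient $a_j$ is the mean of $\chi_j(t)(D[t]-D[t\oplus r])/2$. So some $t$ has $|D[t]-D[t\oplus r]|\ge2\alpha$. The same two values occur on the whole coset $t\oplus U^\perp$, which is at least a $2^{-S}$ fraction of the window. Therefore
$$2^{-S}\kappa^2\le\frac1m\sum_t(y_t-y_{t\oplus r})^2=4\sum_{j'\in U:\ j'\cdot r=1}\hat y(j')^2.$$
Some $j'$ in this sum has $|\hat y(j')|\ge\zeta$. Since $j'\cdot r=1$, we have $j'|_{\ell_0}\notin K$, so $j'|_\ell$ is a candidate. By (6), the window is not quiet. ∎

## Appendix D. Proof of Theorem 1

**Privacy.** Vary one entry $D[t]$, and condition on the history before its window. The map from $D[t]$ to $y_t$ is $(1/\alpha)$-Lipschitz. By Lemma 1 and the choice of $\alpha$, the $S+1$ detectors together have privacy loss at most $\epsilon/2$ per unit.

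The entry affects at most $2^S$ counters. For each, the first noise hides the entry if the intrusion comes after it. The second noise hides it if the intrusion comes before it. The counters therefore lose at most $\epsilon/2$ per unit.

These components use independent randomness, so their losses add. Later windows depend on this window only through its published outputs. This proves (1).

**Accuracy.** Let $\|\cdot\|_*$ be the $\ell_2$ norm on the quiet windows. On each window, $\tilde D$ is the sum of counter noise and the part of $D$ with $j|_{\ell_0}\in K$.

Under the event of Lemma 3, the omitted part has squared norm at most $nS\alpha^2$ on the quiet windows. The counter noise has expected squared norm at most $2^{3S+4}n/(\epsilon L_0)^2$ over the whole stream. By Markov's inequality, with probability at least $0.99$, the event of Lemma 3 holds and
$$\|\tilde D-D\|_*\le\frac{2^{O(S)}\sqrt n\,\log^3n}{\epsilon L_0}\le\frac{2^{O(S)}\log^3n}{\epsilon\,n^{1/6}}.$$

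Put $v=D^*-D$. The choice of $D^*$ gives $\|v\|_*\le2\|\tilde D-D\|_*$. The remaining windows are handled by the uncertainty argument of [18]. Since $v$ is $2S$-sparse, Cauchy–Schwarz gives $v[t]^2\le2S\|v\|_2^2/n$ for every $t$.

The windows that are not quiet contain at most $Sn/W\le n/(4S)$ times. They carry at most half of $\|v\|_2^2$, so $\|v\|_2\le\sqrt2\,\|v\|_*$. ∎

## Appendix E. Proof of Proposition 1

Fix $\Phi$. Let $g(v)=\int(\sqrt{dP_v}-\sqrt{dP_0})^2$, where $P_v$ is the law of $\Phi v+Z$. By translation invariance, $g(v-v')$ is the squared Hilbert distance between $\sqrt{dP_v}$ and $\sqrt{dP_{v'}}$. Privacy gives $g(v)\le(e^{\epsilon\|v\|_1/2}-1)^2$.

So $g$ is real, continuous and negative definite, with $g(0)=0$. The Lévy–Khintchine formula [19] says that every such function has the form
$$g(v)=Q(v)+\int(1-\cos\langle\xi,v\rangle)\,d\mu(\xi),$$
with a positive semidefinite quadratic form $Q$ and a nonnegative measure $\mu$.

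Hence $g\le Q'$, where $Q'(v)=Q(v)+\frac12\int\langle\xi,v\rangle^2d\mu$. For each coordinate vector $e$, Fatou's lemma gives
$$Q'(e)\le\liminf_{s\to0}g(se)/s^2\le\epsilon^2/4.$$
The trace of $Q'$ does not depend on the orthonormal basis. So the average of $g(\psi_j/\epsilon)$ over $j$ is at most $1/4$.

Now average over $\Phi$ and use $\mathrm{TV}\le\sqrt g$. For some $j$, the outputs on $0$ and on $\psi_j/\epsilon$ are within total variation $1/2$. An error below $1/(2\epsilon)$ would force a distance of at least $0.98$. ∎

## Appendix F. Proof of Lemma 4

In the Walsh case, the entries of $X$ are pairwise independent, and each term has variance at most $A^2$.

In the cosine case, expand on $\mathbb Z_{4n}$:
$$g_t\big(A\cos(2\pi r/4n)\big)=\sum_{-2n<k\le2n}c_{t,k}\,e^{2\pi\mathrm ikr/4n}.$$
Consecutive values differ by at most $2\pi A/4n$. Parseval's identity and $|\sin(\pi k/4n)|\ge2|k|/4n$ give $\sum_kk^2|c_{t,k}|^2\le\pi^2A^2/4$.

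Substitute $r=j(2t+1)$, and first let $j$ be uniform on $\mathbb Z_{4n}$. For $k\ne0$, the map $t\mapsto k(2t+1)\bmod4n$ is at most $|k|$-to-one. So the terms with index $k$, summed over $t\in I$, have $L^2$ norm at most $(|k|\sum_{t\in I}|c_{t,k}|^2)^{1/2}$.

By the triangle and Cauchy–Schwarz inequalities, the sum of all terms with $k\ne0$ has second moment at most
$$\Big(\sum_{0<|k|\le2n}\frac1{|k|}\Big)\frac{\pi^2A^2|I|}4=O(A^2|I|\log n).$$
Restricting $j$ to $\{0,\dots,n-1\}$ multiplies this by at most four. The terms with $k=0$ are constant. ∎

## Appendix G. Proof of Lemma 5

### The progress measure

Let $M_0,\dots,M_n$ be the run on the null stream, and let $\nu_t$ be the law of $M_t$. Unless marked $\mathbb E_X$, expectations are over this run with $X$ fixed. The corresponding $L^2$ norm is $\|\cdot\|$.

The null stream has finite support, which contains all the streams considered here. So each state law at time $t$ has a bounded density $f$ relative to $\nu_t$. For such a density define
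$$q(f)=\frac1{1+f(M_t)},\qquad G(f)=(1-q(f))^2,\qquad\mathcal F(f)=\mathbb E\,q(f).$$
For any two densities, even at different times, $|G(f)-G(f')|\le2|q(f)-q(f')|$. We need four further facts.

*Averaging loses progress.* For $a,b\ge0$,
$$\frac1{1+a}-\frac1{1+b}+\frac{a-b}{(1+b)^2}=\frac{(a-b)^2}{(1+a)(1+b)^2}\ge\Big(\frac1{1+a}-\frac1{1+b}\Big)^2.$$
So if $\bar R$ is a conditional expectation of a bounded random variable $R\ge0$, then
$$\mathbb E\frac1{1+R}-\mathbb E\frac1{1+\bar R}\ge\mathbb E\Big(\frac1{1+R}-\frac1{1+\bar R}\Big)^2.\tag{7}$$
Feeding null entries during $[s,e)$ turns a density $f$ into $f^{\rm off}$, where $f^{\rm off}(M_e)=\mathbb E[f(M_s)\mid M_e]$. Thus
$$\mathcal F(f)-\mathcal F(f^{\rm off})\ge\|q(f)-q(f^{\rm off})\|^2.\tag{8}$$

*Progress controls total variation.* The identity above with $b=1$ gives $\mathcal F(f)-\frac12=\frac14\mathbb E\frac{(f-1)^2}{1+f}$, a multiple of Le Cam's divergence. By Cauchy–Schwarz,
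$$\mathrm{TV}(f\nu_t,\nu_t)^2\le2\big(\mathcal F(f)-\tfrac12\big).\tag{9}$$

*One step.* Let $1+v_t^a$ be the density of $\nu_tP_t^a$ relative to $\nu_{t+1}$. We evaluate it at $M_{t+1}$, so $\mathbb Ev_t^a=0$. Suppose that reading $a$ at time $t$ turns $f$ into $f'$. The data processing inequality for the convex function $1/(1+\cdot)$ and the kernel $P_t^a$ gives
$$\mathbb E\frac{(1+v_t^a)^2}{1+v_t^a+f'}\le\mathcal F(f).$$
The function $w\mapsto w^2/(w+f')$ is convex, with derivative $1-G(f')$ at $w=1$. Therefore
$$\mathcal F(f')\le\mathcal F(f)+\mathbb E[v_t^a\,G(f')].\tag{10}$$

*Cancellation.* Put $\rho=2\epsilon A\le1$. For possible values $a,b$ of $X[t]$, privacy of the state gives $1+v_t^a\le e^{\epsilon|a-b|}(1+v_t^b)$. Also $\mathbb E_Xv_t^{X[t]}=0$, because $X[t]$ and $Y[t]$ have the same distribution.

It follows that $1+v_t^a\le e^\rho$ and $|v_t^a-v_t^b|\le3\epsilon|a-b|$. Define $Z_I=\sum_{t\in I}v_t^{X[t]}$. Applying Lemma 4 for each fixed null run gives
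$$\mathbb E_X\|Z_I\|^2\le9\Lambda(\epsilon A)^2|I|.\tag{11}$$

### Part (a)

Let $f_t$ be the density at time $t$ on input $X$, and abbreviate $q_t$, $G_t$ and $\mathcal F_t$ accordingly.

For $I=[s,e)$, privacy places $f_e$ within a factor $e^{\rho|I|}$ of $f_s^{\rm off}$. The function $1/(1+f)$ is $\frac14$-Lipschitz in $\ln f$, so
$$|q_e-q(f_s^{\rm off})|\le\min(1,\rho|I|/4).$$
Together with (8), this gives
$$\|q_e-q_s\|^2\le2\cdot\frac{\rho|I|}4+2\Big(\mathcal F_s-\mathcal F_e+\frac{\rho|I|}4\Big)=\rho|I|+2(\mathcal F_s-\mathcal F_e).$$
Since $\mathcal F_n\ge\frac12=\mathcal F_0$, every partition of the stream into intervals $[s,e)$ satisfies
$$\sum\|q_e-q_s\|^2\le\rho n.\tag{12}$$

Sum (10) over $t$. Write $G_t-G_0$ as the sum of the increments over the dyadic decomposition of $[0,t)$. The constant $G_0$ contributes nothing, so
$$\mathcal F_n-\tfrac12\le\sum_t\mathbb E\big[(G_{t+1}-G_t)Z_{\{t\}}\big]+\sum_{[s,e)}\mathbb E\big[(G_r-G_s)Z_{[r,e)}\big].$$
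The second sum is over dyadic intervals of length at least two, and $r$ is the midpoint.

Treat the first sum as one group, and split the second by interval length. This gives $d$ groups. By Cauchy–Schwarz, (11) and (12), the average of each group over $X$ is at most
$$2\sqrt{\rho n}\cdot3\epsilon A\sqrt{\Lambda n}\le9\sqrt\Lambda\,n(\epsilon A)^{3/2}.$$
Now (9) proves part (a).

### Part (b)

For a dyadic interval $I$, let $T_I$ be the evolution of densities across $I$, averaged over the marks of $I$ and of its subintervals. Then
$$T_If=(1-p)f^{\rm on}+pf^{\rm off}.$$
If $I=\{t\}$, the density $f^{\rm on}$ results from reading $X[t]$. Otherwise $f^{\rm on}=T_{I_2}T_{I_1}f$, where $I_1$ and $I_2$ are the halves of $I$.

Apply (7) to this mixture and add $p$ times (8). Since $p\le1/2$, the quantity $(1-p)\mathcal F(f^{\rm on})+p\mathcal F(f)-\mathcal F(T_If)$ is at least
$$p\Big(\|q(f^{\rm on})-q(T_If)\|^2+\|q(T_If)-q(f^{\rm off})\|^2+\|q(f^{\rm off})-q(f)\|^2\Big).$$
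Each of $\|q(f^{\rm on})-q(f)\|^2$ and $\|q(T_If)-q(f)\|^2$ is at most three times the bracket. Hence
$$\mathcal F(T_If)+\frac p6\|q(T_If)-q(f)\|^2\le(1-p)\mathcal F(f^{\rm on})+p\mathcal F(f)-\frac p6\|q(f^{\rm on})-q(f)\|^2.\tag{13}$$

Define $R_I=\|Z_I\|^2$ for single points, and $R_I=R_{I_1}+R_{I_2}+\|Z_{I_2}\|^2$ otherwise. We claim that for $|I|=2^i$ and every density $f$ at the start of $I$,
$$\mathcal F(T_If)+\frac p6\|q(T_If)-q(f)\|^2\le\mathcal F(f)+(1-p)^{i+1}\,\mathbb E[G(f)Z_I]+\frac6pR_I.\tag{14}$$

We use induction on $i$ and the inequality $2ab\le\frac p6a^2+\frac6pb^2$. For $i=0$, (10) gives
$$\mathcal F(f^{\rm on})\le\mathcal F(f)+\mathbb E[G(f)Z_I]+2\|q(f^{\rm on})-q(f)\|\,\|Z_I\|.$$
Substituting this in (13) proves (14).

For $i>0$, put $f_1=T_{I_1}f$. Apply the induction hypothesis to $(I_1,f)$ and to $(I_2,f_1)$. Replacing $G(f_1)$ by $G(f)$ in the second inequality costs at most
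$$2\|q(f_1)-q(f)\|\,\|Z_{I_2}\|\le\frac p6\|q(f_1)-q(f)\|^2+\frac6p\|Z_{I_2}\|^2.$$
The first term cancels against the left side of the first inequality. Adding the two inequalities gives
$$\mathcal F(f^{\rm on})\le\mathcal F(f)+(1-p)^i\,\mathbb E[G(f)Z_I]+\frac6pR_I,$$
and (13) again yields (14).

Finally, take $I=[0,n)$ and $f=1$. Then $G(f)$ is constant and $\mathbb EZ_I=0$. By (11), $\mathbb E_XR_I\le9\Lambda(\epsilon A)^2nd$. Part (b) follows from (9), (14) and $p=\beta/d$. ∎

## Appendix H. Proofs of Theorems 2 and 3

Take independent signals $X^1,\dots,X^S$ with frequencies $J_1,\dots,J_S$, and independent uniform signs $\sigma_i$. The stream $D^0=\sum_i\sigma_iX^i$ is $S$-sparse. Each $X^i$ is a multiple of $\psi_{J_i}$, with coefficient at least $a=A\sqrt{n/2}$.

For Theorem 2, the input is $D=D^0$, with
$$\epsilon A=(36\,d\,n\sqrt\Lambda)^{-2/3}.$$
For Theorem 3, the input is $D=\sum_i\sigma_i\tilde X^i$, with independent faults and
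$$\beta=\big(208(C_0+1)\big)^{-2},\qquad\epsilon A=\frac1d\sqrt{\frac\beta{216\,\Lambda n}}.$$
In each case, the relevant bound of Lemma 5 equals $1/2$. We claim that
$$\Pr\big[\|D^*-D^0\|_2\le a\sqrt S/8\big]<0.9.\tag{15}$$

Let $\mathcal L$ index the $2S$ coefficients of $D^*$ with the largest magnitudes. On the event in (15), at most $S/16$ coefficients are wrong by $a/2$ or more. So at most $2S$ coefficients of $D^*$ have magnitude at least $a/2$, and all of them lie in $\mathcal L$. Thus $\mathcal L$ contains all but at most $S/16$ of the frequencies $J_i$ that occur only once.

A given $J_i$ is repeated with probability at most $S/n\le0.01$. If (15) fails, some $i$ therefore has
$$\Pr[J_i\in\mathcal L]\ge0.9-\tfrac1{16}-0.01>0.82.$$

Now condition on the signs and on all summands other than the $i$-th. As a function of the $i$-th stream, the mechanism is still $\epsilon$-pan-private. If that stream is replaced by a null stream, then $J_i\in\mathcal L$ has probability $2S/n\le0.02$. Lemma 5 gives
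$$\Pr[J_i\in\mathcal L]\le0.02+\sqrt{1/2}<0.73.$$
This contradiction proves (15).

For Theorem 2, we have $D=D^0$, so (15) gives $\Delta\ge a\sqrt S/8$. This is the stated bound.

For Theorem 3, independence of the signs gives
$$\mathbb E\|D-D^0\|_2^2\le S\cdot\beta n\cdot4A^2=8\beta Sa^2.$$
So $\|D-D^0\|_2\le13a\sqrt{\beta S}$ with probability at least $0.95$. Since $D^0$ is $S$-sparse, $\|x-x_S\|_2\le\|D-D^0\|_2$. By stability, with probability at least $0.94$,
$$\|D^*-D^0\|_2\le13(C_0+1)\,a\sqrt{\beta S}+\Delta=a\sqrt S/16+\Delta.$$
By (15), $\Delta\ge a\sqrt S/16$. This is the stated bound. ∎
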